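# An Exponential Separation between Soft and Hard Interventions in Causal Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal representation learning (CRL) recovers latent causal variables and their graph from an unknown mixture of those variables. Under linear mixing, one soft intervention per node identifies the graph up to ancestors. The known finite-sample guarantee for this problem depends on an eigenvalue that was observed to decay exponentially in the number $n$ of latent variables, which leaves open whether the problem is statistically tractable. This paper answers that question for bounded-degree models with smooth *nonparametric* mechanisms, in which every edge and intervention has local strength at least $\lambda$. Under *soft* interventions the problem is intractable. Beyond a polynomial threshold, $N$ samples determine the first $\Theta(\log N/\log\frac1\lambda)$ layers of the graph and, in the worst case, no more. In particular, every estimator can need $2^{\Omega(n)}$ samples at constant signal strength. Under *hard* interventions the obstruction disappears. At any fixed signal strength and at every depth, $\mathrm{poly}(n,\frac1\epsilon)\log\frac2\delta$ samples recover the exact graph, and the variables up to scaling and error $\epsilon$, with probability $1-\delta$.

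## 1 Introduction

In interventional CRL, latent variables $Z\in\mathbb R^n$ follow a causal model on a directed acyclic graph (DAG) $\mathcal G$. The learner observes $X=\mathbf GZ$, for an unknown matrix $\mathbf G$, in an observational environment and in one interventional environment per node. With unlimited data and a nondegeneracy condition, soft interventions identify the transitive closure of $\mathcal G$. Hard interventions identify $\mathcal G$ itself, and $Z$ up to scaling [2, 3]. As far as the causal order is concerned, the two types of intervention appear equally informative.

Acartürk, Varıcı, Shanmugam, and Tajer [1] gave the first finite-sample analysis of the soft case. Their bound is polynomial in $n$, in $1/\eta^*$, and in further model-dependent constants. Here $\eta^*$ is the least nonzero eigenvalue among sums of score-difference correlation matrices, and in their experiments it decays exponentially with $n$. This loss could come from the analysis, from the algorithm, or from the problem itself. They also left the sample complexity of hard interventions open.

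We show that an exponential loss is intrinsic to soft interventions and that hard interventions remove it. Apart from the conditioning of $\mathbf G$, each of our assumptions concerns one node and its neighbors.

- **Soft interventions need exponentially many samples:** Recovering a graph of depth $D$ can require $\Omega(\lambda^{-D/8})$ samples. This holds for identifiable models of degree four with well-conditioned mixing. If $Z$ were observed, polynomially many samples would suffice.

- **Depth is the right parameter:** The first $D$ layers of any graph in the class can be recovered from $(n\lambda^{-D})^{\mathcal O(1)}\log\frac2\delta$ samples.

- **Hard interventions need polynomially many samples:** For fixed $\lambda$, the exact graph and the variables can be recovered from $\mathrm{poly}(n,\frac1\epsilon)\log\frac2\delta$ samples. This requires no additive noise, mean shift, or non-Gaussianity.

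- **Gaussian interventions are costly when signals are weak:** The bound for hard interventions is also polynomial in $1/\lambda$ if the interventions are quantitatively non-Gaussian. Gaussian ones can require $\exp(\Omega(\lambda^{-1/2}))$ samples.

**Methodology.** The lower bound uses a causal chain obtained by reversing a stable autoregression. All but two of its interventions act through the innovations alone. The last variable of the chain can then be exchanged with another latent variable, and the only trace is an exponentially small change at the root.

For hard interventions, the matrices of [1] can still be exponentially ill-conditioned. We augment them with the Hessian of a log density that is never sampled, namely the one in which all nodes are intervened on at once. The augmented matrices obey a maximum principle, which prevents errors from growing along directed paths.

**Related work.** The closest study is [1], whose setting and correlation matrices we adopt. Identifiability from soft interventions is established in [2, 3, 4]. Lee, Jin, and Aragam [5] obtain finite-sample bounds from logarithmically many environments, for *linear* latent models and interventions that set their targets to zero. Estimation from noisy measurements with a known graph is studied in [6]. For observed variables, ill-conditioning of causal identification is studied in [7, 8], and near-violations of faithfulness in [9]. Our lower bound has a different source, since it vanishes when the mixing is known. We are not aware of an earlier superpolynomial lower bound for the problem of [1], or of a bound for nonparametric latent models whose entire dependence on $n$ is polynomial.

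Several ingredients are borrowed. Rank tests for ancestors and unmixing by regression come from [2, 3], and the addition of score differences across interventions comes from [2]. Diagonalizing Hessians of log densities is an idea from independent component analysis [10]. The lower bounds draw on the failure of cancellation for band-limited convolutions [11], on time reversal of autoregressions [12], and on oscillating perturbations of Gaussians as in [13].

**Notations.** We write $[n]\triangleq\{1,\dots,n\}$, and $\|\cdot\|$ for the Euclidean and spectral norms. For positive semidefinite (PSD) $\mathbf A$, let $\|u\|_{\mathbf A}^2\triangleq u^\top\mathbf Au$. For a family $\{\mathbf A^m\}$ and $V\subseteq[n]$, let $\mathbf A^V\triangleq\sum_{m\in V}\mathbf A^m$. A maximum over the empty set is zero. The symbols $c,C$ denote positive constants that may change between occurrences and depend only on the parameters $(k,L)$ of Assumption 1. Throughout, $\lambda\in(0,\frac12]$ and $\epsilon,\delta\in(0,1)$.

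## 2 Finite-sample data-generation process

**Latent causal model.** The observational density of $Z$ is
$$p^0(z)=\prod_{i\in[n]}p_i(z_i\mid z_{\mathrm{pa}(i)}).$$
We write $\mathrm{pa}(i)$ and $\mathrm{an}(i)$ for the parents and ancestors of $i$, and a bar means that $i$ is included. A set is *ancestral* if it contains the parents of its members. The *depth* of a node is the number of nodes on a longest directed path ending at it. Nodes of equal depth form a *layer*, and the depth of $\mathcal G$ is its number of layers.

**Transformation model.** We observe $X=\mathbf GZ$, where $\mathbf G\in\mathbb R^{d\times n}$ has full column rank. Any $n$ samples span its column space almost surely, so we use an orthonormal basis of that space and take $d=n$. The rows of $\mathbf H\triangleq\mathbf G^{-1}$ are denoted by $h_i^\top$.

**Intervention model.** Each node is the target of exactly one environment. Since $\mathbf G$ and $\mathcal G$ are unknown, we may name each node after the environment that targets it without giving the learner any information. Environment $m\in[n]$ replaces $p_m$ by a conditional density $q_m(z_m\mid z_{\mathrm{pa}(m)})$, so its latent density is $p^m=p^0q_m/p_m$. Such an intervention is *soft*. It is *hard* if $q_m$ does not depend on the parents. We write $p_X^m$, $\mathbb P_m$, and $\mathbb E_m$ for the density of $X$, probability, and expectation in environment $m\in\{0,\dots,n\}$.

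**Assumption 1** (Regularity). *For parameters $k,L\ge1$ and all $i,m$:*

1. *Each node has at most $k$ neighbors, and the singular values of $\mathbf G$ lie in $[1/L,L]$.*
2. *Each $f\in\{\log p_i,\log q_i\}$ is three times continuously differentiable. At every point $w$, the function and its partial derivatives up to order three are at most $L(1+\|w\|^2)$ in absolute value.*
3. *$\mathbb E_m[Z_i^8]\le L$.*
4. *$\mathbb E_0[(p^0/p^m)^{1/L}]\le L$ and $\mathbb E_m[(p^m/p^0)^{1/L}]\le L$.*

For example, conditions 2–4 cover nonlinear additive Gaussian noise models with uniformly sub-Gaussian variables. It is enough that the noise variances are bounded above and below, and that the regression functions are bounded at the origin and have three bounded derivatives.

**Score functions.** Following [1], define the score differences and their correlation matrices by
$$d^m\triangleq\nabla\log\frac{p^m}{p^0},\qquad d^m_X\triangleq\nabla\log\frac{p_X^m}{p_X^0},\qquad \mathbf R_Z^m\triangleq\mathbb E_0[d^m(d^m)^\top],\qquad \mathbf R_X^m\triangleq\mathbb E_0[d_X^m(d_X^m)^\top].$$
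Since $d^m=\nabla\log(q_m/p_m)$, the matrix $\mathbf R_Z^m$ vanishes outside $\overline{\mathrm{pa}}(m)\times\overline{\mathrm{pa}}(m)$. By the chain rule, $\mathbf R_X^m=\mathbf H^\top\mathbf R_Z^m\mathbf H$.

**Assumption 2** (Signal strength). *$(\mathbf R_Z^i)_{jj}\ge\lambda$ for all $i$ and $j\in\overline{\mathrm{pa}}(i)$.*

**Assumption 3** (Non-proportionality). *For all $i$ and $j\in\mathrm{pa}(i)$, the principal submatrix of $\mathbf R_Z^i$ on $\{i,j\}$ has both eigenvalues at least $\lambda$.*

Assumption 3 is the quantitative form of [1, Assumption 1], which asks that $d^i_j/d^i_i$ be nonconstant. We consider two classes of models:

- $\mathsf{Soft}(n,\lambda)$ consists of the models that satisfy Assumptions 1–3.
- $\mathsf{Hard}(n,\lambda)$ consists of the models with hard interventions that satisfy Assumptions 1 and 2.

**Finite sample data.** The learner knows the class parameters and receives $N$ independent samples of $X$ from each of the $n+1$ environments.

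## 3 Finite-sample identifiability objectives

The first objective restricts the probably approximately correct (PAC) graph recovery of [1] to the top of the graph.

**Definition 1** ($\delta$-PAC recovery of $D$ layers). *With probability at least $1-\delta$, the estimator returns the set of nodes of depth at most $D$, together with the ancestors of each of them.*

If $\mathcal G$ has depth at most $D$, this is recovery of its transitive closure. The second objective is the finite-sample form of perfect identifiability.

**Definition 2** ($(\epsilon,\delta)$-PAC perfect recovery). *With probability at least $1-\delta$, the estimator returns $\mathcal G$ and a matrix $\hat{\mathbf H}$ such that $\|\hat{\mathbf H}\mathbf G-\mathbf S\|\le\epsilon$ for a diagonal matrix $\mathbf S$ with $|\mathbf S_{ii}|\in[1/L,L]$.*

## 4 Finite-sample CRL algorithms

The graph algorithm accepts any family of matrices with the following property.

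**Definition 3** (Gap). *PSD matrices $\mathbf A^1,\dots,\mathbf A^n$ have gap $\eta\in(0,1]$ to depth $D$ if $\mathrm{col}(\mathbf A^m)\subseteq\mathrm{span}\{h_j:j\in\overline{\mathrm{pa}}(m)\}$ for all $m$, and every ancestral set $V$ within the first $D$ layers satisfies:*

- *(a) $\mathbf A^V$ has $|V|$ eigenvalues that are at least $\eta$.*
- *(b) If $i\notin V$ and $\mathrm{pa}(i)\not\subseteq V$, then $\mathbf A^{V\cup\{i\}}$ has at least $|V|+2$ eigenvalues that are at least $\eta$.*

For soft interventions we use $\mathbf A^m=\mathbf R_X^m$. For hard interventions we need new matrices.

**Definition 4** (Augmented correlation matrices). *For weights $\alpha\in[-1,1]^n$, let*
$$\mathbf J(x)\triangleq\sum_{m=1}^n\nabla^2\log p_X^m(x)-(n-1)\nabla^2\log p_X^0(x),\qquad \mathbf M\triangleq\sum_{m=1}^n\alpha_m\,\mathbb E_m[\mathbf J(X)].$$
*The weights are admissible if $\mathbf M$ is invertible. In that case, set*
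$$\mathbf K_X^m\triangleq\mathbf R_X^m+\mathbb E_0\big[\mathbf J(X)\mathbf M^{-1}\mathbf R_X^m\mathbf M^{-1}\mathbf J(X)\big].$$

Under hard interventions, $\mathbf J$ is the Hessian of $\sum_i\log q_i(z_i)$ in the observed coordinates. The second term therefore rescales each latent coordinate by its own random factor. This preserves the support of $\mathbf R_Z^m$ and breaks cancellations between a node and its parents, unless $q_m$ is nearly Gaussian. We will show that for nearly Gaussian $q_m$, harmful cancellations cannot occur at all. We measure non-Gaussianity by
$$\psi_i\triangleq(\log q_i)'',\qquad \tau_i\triangleq\mathbb E_0\big[\mathrm{Var}_0(\psi_i(Z_i)\mid Z_{\mathrm{pa}(i)})\big].$$
The quantity $\tau_i$ is zero exactly when $q_i$ is Gaussian.

**Algorithm 1 – Layer and ancestor estimation.** The inputs are symmetric estimates $\hat{\mathbf A}^m$, a threshold $\eta$, and a depth $D$. Say that $(i,V)$ *passes* if $\hat{\mathbf A}^{V\cup\{i\}}$ has at most $|V|+1$ eigenvalues above $\eta/2$. Start from $V=\emptyset$ and repeat the following $D$ times.

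1. Let $U$ be the set of $i\notin V$ for which $(i,V)$ passes.
2. For $j\in V$, obtain $V_j$ from $V$ by deleting $j$ and every node that has $j$ as an estimated ancestor.
3. For $i\in U$, set $\widehat{\mathrm{an}}(i)\leftarrow\{j\in V:(i,V_j)\text{ does not pass}\}$.
4. Set $V\leftarrow V\cup U$.

**Algorithm 2 – Inverse transform and edge estimation.** This algorithm is for hard interventions. Its inputs are the ancestor sets and symmetric estimates of $\mathbf K_X^m$, $\mathbf R_X^m$, and $\boldsymbol\Sigma^m\triangleq\mathrm{Cov}_m(X)$. Let $\hat{\mathbf P}(V)$ be the projector onto the top $|V|$ eigenvectors of $\hat{\mathbf K}_X^V$.

1. For each $i$, let $\hat{\mathbf P}=\hat{\mathbf P}(\mathrm{an}(i))$, and let $\hat w$ be a top unit eigenvector of $\hat{\mathbf P}(\overline{\mathrm{an}}(i))-\hat{\mathbf P}$.
2. Set row $i$ of $\hat{\mathbf H}$ to the unit vector in the direction of
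$$\hat w-(\hat{\mathbf P}\hat{\boldsymbol\Sigma}^i\hat{\mathbf P}+\mathbf I-\hat{\mathbf P})^{-1}\hat{\mathbf P}\hat{\boldsymbol\Sigma}^i\hat w.\tag{1}$$
3. For $j\ne i$, output the edge $j\to i$ if $(\hat{\mathbf H}^{-\top}\hat{\mathbf R}_X^i\hat{\mathbf H}^{-1})_{jj}>\lambda/(2L^2)$.

Both algorithms use polynomially many matrix operations.

## 5 Sample complexity analysis

**Threshold selection.** The first lemma supplies the thresholds. It shows where the two types of intervention differ: the gap in (ii) does not depend on the depth.

**Lemma 1** (Gaps).

*(i) In $\mathsf{Soft}(n,\lambda)$, for every $D$, the matrices $\mathbf R_X^m$ have gap $\eta=(c\lambda)^{D+1}/n$ to depth $D$.*

*(ii) There is $\tau_0=\tau_0(k,L,\lambda)\in(0,1]$ such that in $\mathsf{Hard}(n,\lambda)$, for all admissible weights, the matrices $\mathbf K_X^m$ have gap $\eta=c\lambda^2\tau_0/n^3$ to depth $n$. Moreover, $\tau_0$ can be replaced by any $\tau\in(0,1]$ with $\tau\le\min_i\tau_i$.*

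The next lemma applies to any estimator of the inputs, and the one after it provides such an estimator.

**Lemma 2** (Bounded noise). *Suppose that all input matrices have spectral error at most $\chi$.*

*(i) If the $\mathbf A^m$ have gap $\eta$ to depth $D$ and $\chi<\eta/(2n)$, then Algorithm 1 returns the first $D$ layers and their ancestor sets.*

*(ii) In $\mathsf{Hard}(n,\lambda)$, if the $\mathbf K_X^m$ have gap $\eta$ to depth $n$ and $\chi\le c\epsilon\lambda\eta/n^4$, then Algorithms 1 and 2 return $\mathcal G$ and a matrix $\hat{\mathbf H}$ as in Definition 2.*

**Lemma 3** (Input estimation). *Under Assumption 1, for $\chi\in(0,1)$, there is an estimator with the following guarantee. If $N\ge(2n/\chi)^C\log\frac2\delta$, then with probability at least $1-\delta$ it estimates all $\mathbf R_X^m$ and $\boldsymbol\Sigma^m$ within $\chi$. Under hard interventions, it also finds admissible weights and estimates all $\mathbf K_X^m$ within $\chi$.*

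**Soft interventions.** We first state the achievable bound, and then show that its exponential dependence on depth is unavoidable.

**Theorem 1** (Sample complexity – Soft). *For every $D\ge1$,*
$$N\ge(n\lambda^{-D})^C\log\tfrac2\delta$$
*samples suffice for $\delta$-PAC recovery of $D$ layers in every model of $\mathsf{Soft}(n,\lambda)$, whatever its total depth.*

**Theorem 2** (Lower bound – Soft). *There are absolute constants $L_0,\lambda_0,c_0>0$ such that the following holds for $k\ge4$, $L\ge L_0$, $\lambda\le\lambda_0$, and $4\le D\le n$. The class $\mathsf{Soft}(n,\lambda)$ contains two models, of depths $D$ and $D-1$, such that any test that is correct with probability at least $2/3$ under each needs a total budget of at least*
$$c_0\,\lambda^{-D/8}$$
*samples. This holds even if the test knows both models and chooses the environment of each sample adaptively.*

Graphs of different depths have non-isomorphic transitive closures, so the bound applies to graph recovery as defined in [1]. Taking $D=n$ gives $N\ge2^{\Omega(n)}$. In contrast, if $\mathbf G$ were known, thresholding the diagonal of $\mathbf G^\top\hat{\mathbf R}_X^i\mathbf G$ would recover $\mathcal G$ from $(n/\lambda)^C\log\frac2\delta$ samples by Lemma 3.

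Solving the two bounds for $D$ gives the following characterization.

**Corollary 1** (Recoverable depth). *Let $k,L,\lambda$ be as in Theorem 2, and let $N\ge(n/\lambda)^C$. The largest $D\le n$ for which $\frac13$-PAC recovery of $D$ layers is possible throughout $\mathsf{Soft}(n,\lambda)$ is, up to factors depending only on $(k,L)$,*
$$\min\Big\{n,\ \frac{\log N}{\log(1/\lambda)}\Big\}.$$

**Remark 1** (Scope of the lower bound). Appendix E.3 establishes three further statements.

- The same bound applies to distinguishing the causal order of an arbitrarily long path below depth $D-2$ from its reverse.
- It applies to any well-conditioned recovery of the variables up to ancestors. This is consistent with the variable guarantee of [1], which does not constrain the conditioning of the residual mixing.
- An exponential bound also holds for strongly log-concave models with $\lambda$ of order $n^{-2}$.

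**Hard interventions.** Combining Lemmas 1(ii), 2(ii), and 3 gives a bound that is free of the depth.

**Theorem 3** (Sample complexity – Hard). *With $\tau_0=\tau_0(k,L,\lambda)$ from Lemma 1,*
$$N\ge\Big(\frac{n}{\epsilon\lambda\tau_0}\Big)^{C}\log\frac2\delta$$
*samples suffice for $(\epsilon,\delta)$-PAC perfect recovery in every model of $\mathsf{Hard}(n,\lambda)$. On the subclass where $\min_i\tau_i\ge\tau$ for some $\tau\in(0,1]$, the constant $\tau_0$ can be replaced by $\tau$.*

Theorems 2 and 3 give the separation. The soft class satisfies one more assumption and has the weaker objective, yet it needs exponentially more data.

Finally, some condition on the interventions is necessary for polynomial dependence on $1/\lambda$.

**Theorem 4** (Lower bound – Gaussian interventions). *For $k\ge2$, $L\ge L_0$, and $\lambda\le\lambda_0$, the class $\mathsf{Hard}(3,\lambda)$ contains two models with standard Gaussian $q_i$ and non-isomorphic transitive closures that cannot be distinguished with probability $2/3$ from fewer than $c_0\exp(c_0\lambda^{-1/2})$ samples.*

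## 6 Conclusion

Soft and hard interventions identify the same causal order, but their statistical costs differ exponentially. In the worst case, each additional layer multiplies the cost of soft interventions. The cost of hard interventions stays polynomial at every depth.

These results have limitations. The polynomial exponents depend on $(k,L)$ and are not optimized. The constant $\tau_0$ comes from a compactness argument and is not explicit. The estimator in Lemma 3 searches a large finite set of models, so Theorem 3 is a statistical guarantee and not a polynomial-time one. The lower bound concerns the worst case and does not rule out efficient learning in narrower families of soft interventions.

# Appendices

## A Proof structure

- **Appendix B** proves the eigenvalue gaps of Lemma 1.
- **Appendix C** proves the bounded noise guarantees of Lemma 2.
- **Appendix D** proves Lemma 3 and deduces Theorems 1 and 3.
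- **Appendix E** proves Theorems 2 and 4.

We use three consequences of Assumption 1 throughout.

First, there is $\Lambda=\Lambda(k,L)\ge1$ that bounds the $L^4(p^m)$ norm of every $d_j^i$ and of every partial derivative up to order three of a log mechanism.

Second, these bounds justify integration by parts. Hence the Fisher information matrix of $p^m$ equals $-\mathbb E_m[\nabla^2\log p^m]$. Each of its rows has at most $(k+1)^2$ nonzero entries, each of size at most $C$, so its norm is at most $C$. The Cramér–Rao inequality and the moment bound give
$$c\,\mathbf I\preceq\boldsymbol\Sigma^m\preceq Cn\,\mathbf I.\tag{2}$$
For a hard intervention, the same argument in one dimension gives
$$-\mathbb E_i[\psi_i(Z_i)]\ge1/\mathrm{Var}_i(Z_i)\ge1/L.\tag{3}$$

Third, low-dimensional marginals are bounded below, uniformly in $n$.

**Lemma 4.** *If $|S|\le k+1$, the density of $Z_S$ under $p^0$ is at least $c_\rho>0$ on $[-\rho,\rho]^S$, where $c_\rho$ depends only on $(k,L,\rho)$.*

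*Proof:* At most $(k+1)^2$ mechanisms involve $z_S$, and together they involve at most $(k+1)^3$ coordinates. For some $\rho_0=\rho_0(k,L)$, the event $E$ that all these coordinates lie in $[-\rho_0,\rho_0]$ has probability at least $1/2$. For $z\in E$ and $w\in[-\rho,\rho]^S$, the bound on the log mechanisms gives $p^0(w,z_{S^c})\ge c'_\rho\,p^0(z)$. Integrating over $z\in E$ shows that the marginal density at $w$ is at least $c'_\rho(2\rho_0)^{-|S|}/2$. ∎

## B Eigenvalue gaps in the infinite sample regime

### B.1 Reduction to a coordinate bound

Let $\mathbf A^m=\mathbf H^\top\mathbf A_Z^m\mathbf H$, where $\mathbf A_Z^m$ is PSD and supported on $\overline{\mathrm{pa}}(m)\times\overline{\mathrm{pa}}(m)$. The column space condition of Definition 3 then holds. For an ancestral set $V$, consider two kinds of vectors $u$:

- (a) $u$ is supported on $V$, and $\|u\|_{\mathbf A_Z^m}\le1$ for all $m\in V$.
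- (b) $u$ is supported on $V\cup\{i,j\}$, where $i\notin V$ and $j\in\mathrm{pa}(i)\setminus V$, and $\|u\|_{\mathbf A_Z^m}\le1$ for all $m\in V\cup\{i\}$.

Suppose that all such vectors satisfy $\|u\|_\infty\le\Gamma$. By homogeneity, the corresponding sum of quadratic forms is at least $\|u\|^2/(n\Gamma^2)$ on a subspace of dimension $|V|$ or $|V|+2$, respectively. Substituting $x=\mathbf Gu$ and applying the Courant–Fischer theorem gives conditions (a) and (b) of Definition 3 with
$$\eta=(nL^2\Gamma^2)^{-1}.\tag{4}$$

### B.2 Proof of Lemma 1(i)

The seminorm $\|u\|_{\mathbf R_Z^m}$ is the $L^2(p^0)$ norm of $u^\top d^m$. For $m\in V$, the triangle inequality and Assumption 2 give
$$\sqrt\lambda\,|u_m|\le1+k\Lambda\max_{l\in\mathrm{pa}(m)}|u_l|.$$
Let $B=(1+k\Lambda)/\sqrt\lambda$. Induction over the layers yields $|u_m|\le B^D$ on $V$. In case (b), Assumption 3 gives
$$\sqrt\lambda\,\|(u_i,u_j)\|\le\|u_id_i^i+u_jd_j^i\|_{L^2(p^0)}\le1+k\Lambda B^D.$$
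Thus $\Gamma=B^{D+1}$ works in (4). ∎

### B.3 Non-Gaussian nodes

For the rest of Appendix B, the model belongs to $\mathsf{Hard}(n,\lambda)$.

**Lemma 5.** *For admissible weights, $\mathbf K_X^i=\mathbf H^\top\mathbf K_Z^i\mathbf H$, where $\mathbf K_Z^i\succeq\mathbf R_Z^i$ is supported on $\overline{\mathrm{pa}}(i)\times\overline{\mathrm{pa}}(i)$. Moreover,*
$$\|u\|^2_{\mathbf K_Z^i}\ge\frac{\lambda\tau_i}{(n\Lambda)^2}\,u_i^2\qquad\text{for all }u.$$

*Proof:* We have $\sum_{m=1}^n\log p^m-(n-1)\log p^0=\sum_j\log q_j(z_j)$. Therefore
$$\mathbf J=\mathbf H^\top\mathrm{diag}(\psi_j(z_j))\mathbf H,\qquad\mathbf M=\mathbf H^\top\mathrm{diag}(\mu_j)\mathbf H,\qquad\mu_j\triangleq\sum_m\alpha_m\mathbb E_m[\psi_j(Z_j)].\tag{5}$$
Here $0<|\mu_j|\le n\Lambda$. With $\boldsymbol\Delta\triangleq\mathrm{diag}(\psi_j(Z_j)/\mu_j)$, Definition 4 becomes
$$\mathbf K_Z^i=\mathbf R_Z^i+\mathbb E_0[\boldsymbol\Delta\mathbf R_Z^i\boldsymbol\Delta].$$
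This proves the first statement.

The vector $(\mathbf R_Z^i)^{1/2}\boldsymbol\Delta u$ is the sum of a function of $Z_{\mathrm{pa}(i)}$ and the term $\psi_i(Z_i)\,\mu_i^{-1}u_i\,(\mathbf R_Z^i)^{1/2}e_i$. Its mean squared norm is at least its mean conditional variance given the parents. That variance equals $\tau_i\mu_i^{-2}u_i^2(\mathbf R_Z^i)_{ii}$, which proves the inequality. ∎

### B.4 Nearly Gaussian nodes

**Lemma 6.** *For every $\theta>0$ there is $\tau_0=\tau_0(k,L,\lambda,\theta)\in(0,1]$, independent of $n$, such that every node with $\tau_i<\tau_0$ satisfies*
$$|u_i|\le\theta\max_{j\in\mathrm{pa}(i)}|u_j|+\tau_0^{-1/2}\|u\|_{\mathbf R_Z^i}\qquad\text{for all }u.$$

*Proof:* Suppose not. Then there is a sequence of models, nodes $i$, and vectors $u$ along which
$$u_i=1,\qquad\max_{j\in\mathrm{pa}(i)}|u_j|\le1/\theta,\qquad\tau_i\to0,\qquad\|u\|_{\mathbf R_Z^i}\to0.$$
Pass to a subsequence on which the number of parents is fixed and $u_{\mathrm{pa}(i)}$ converges to some $v$. By the Arzelà–Ascoli theorem, we may also assume that $\log p_i$ and $\log q_i$ converge locally uniformly, together with two derivatives. Denote the limits by $\log p(z\mid w)$ and $\log q(z)$.

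*The limits are normalized.* The moment bound in environment $i$ gives tightness, so $\int q=1$. Fatou's lemma gives $\int p(z\mid w)\,dz\le1$ for every $w$. For a cube $Q$ of parent values, Lemma 4 and the moment bound give
$$\int_Q\int_{|z|>\rho}p_i(z\mid w)\,dz\,dw\le C_Q\,\rho^{-8},$$
uniformly along the sequence. No mass is therefore lost in the limit, and $\int p(z\mid w)\,dz=1$ for almost every $w$.

*The limit $q$ is Gaussian.* By Lemma 4, for each $\rho$ there is $c'_\rho>0$ such that
$$\tau_i\ge c'_\rho\min_{s\in\mathbb R}\int_{-\rho}^{\rho}(\psi_i(z)-s)^2\,dz.$$
Hence $(\log q)''$ is constant, and $q$ is the density of some $\mathcal N(\mu,\sigma^2)$.

*The limits coincide.* Lemma 4 and $\|u\|_{\mathbf R_Z^i}\to0$ imply that $(\partial_z+v^\top\nabla_w)\log(p/q)=0$ everywhere. Equivalently,
$$p(z+t\mid w+tv)=p(z\mid w)\,\frac{q(z+t)}{q(z)}\qquad\text{for all }z,w,t.$$
Integrate over $z$. By Fubini's theorem, for almost every $w$ the left side integrates to one for almost every $t$. For such $w$ and $t$,
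$$\int p(z\mid w)\,e^{-t(z-\mu)/\sigma^2}\,dz=e^{t^2/(2\sigma^2)}.$$
The left side is convex in $t$ and finite almost everywhere, so it is finite and continuous. The identity thus holds for all $t$. Uniqueness of moment generating functions gives $p(\cdot\mid w)=q$ for almost every $w$, and continuity extends this to every $w$.

It follows that $d_i^i\to0$ locally uniformly. The laws of $Z_{\overline{\mathrm{pa}}(i)}$ are tight and the $L^4$ norms of $d_i^i$ are bounded. Hence $(\mathbf R_Z^i)_{ii}\to0$, which contradicts Assumption 2. ∎

### B.5 Proof of Lemma 1(ii)

Set $\theta=\sqrt\lambda/(2\Lambda)\le\frac12$, take $\tau_0$ from Lemma 6, and let $B=n\Lambda/\sqrt{\lambda\tau_0}$. Lemma 5 covers the nodes with $\tau_m\ge\tau_0$, and Lemma 6 covers the others. Every node therefore satisfies
$$|u_m|\le\theta\max_{l\in\mathrm{pa}(m)}|u_l|+B\,\|u\|_{\mathbf K_Z^m}.\tag{6}$$
If all $\tau_m\ge\tau$, then Lemma 5 alone gives (6) with $\tau$ in place of $\tau_0$.

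Let $u$ be as in Appendix B.1. Since $V$ is ancestral, applying (6) at a node that maximizes $|u_m|$ over $V$ gives $\max_{m\in V}|u_m|\le2B$. This is the maximum principle, and the depth plays no role in it.

In case (b), inequality (6) at node $i$ gives $|u_i|\le\theta|u_j|+2B$. Since $\|u\|_{\mathbf R_Z^i}\le1$, Assumption 2 yields
$$\sqrt\lambda\,|u_j|\le1+\Lambda|u_i|+2k\Lambda B\le\tfrac12\sqrt\lambda\,|u_j|+1+2(k+1)\Lambda B.$$
Thus $\Gamma=CB/\sqrt\lambda$ works, and (4) gives $\eta=c\lambda^2\tau_0/n^3$. ∎

## C Guarantees under bounded estimation noise

### C.1 Proof of Lemma 2(i)

Let $V$ be an ancestral set within the first $D$ layers, and let $i\notin V$. If $\mathrm{pa}(i)\subseteq V$, then $\mathbf A^{V\cup\{i\}}$ has rank at most $|V|+1$. Otherwise, it has $|V|+2$ eigenvalues that are at least $\eta$. By Weyl's inequality, estimation moves each eigenvalue by at most $n\chi<\eta/2$. Hence $(i,V)$ passes exactly when $\mathrm{pa}(i)\subseteq V$.

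Suppose inductively that $V$ is the union of the first few layers and that its ancestor sets are correct. Then $U$ is the next layer. Each $V_j$ is ancestral. For $i\in U$, the pair $(i,V_j)$ fails exactly when some parent of $i$ equals $j$ or descends from $j$, that is, when $j\in\mathrm{an}(i)$. ∎

### C.2 Proof of Lemma 2(ii)

We use the following form of the Davis–Kahan theorem [15]. Let $\mathbf A$ be PSD of rank $s$ with nonzero eigenvalues at least $\eta$, and let $\hat{\mathbf A}$ be symmetric with $\|\hat{\mathbf A}-\mathbf A\|<\eta/2$. Then the projector onto the top $s$ eigenvectors of $\hat{\mathbf A}$ is within $2\|\hat{\mathbf A}-\mathbf A\|/\eta$ of the projector onto $\mathrm{col}(\mathbf A)$.

**Exact inputs.** The ancestor sets are correct by part (i). For ancestral $V$, Definition 3 gives $\mathrm{col}(\mathbf K_X^V)=\mathrm{span}\{h_j:j\in V\}$. Let $\mathbf P$ and $\bar{\mathbf P}$ be the projectors for $\mathrm{an}(i)$ and $\overline{\mathrm{an}}(i)$. Then $\bar{\mathbf P}-\mathbf P=ww^\top$ for a unit vector $w=\beta h_i+v$, where $\mathbf Pv=v$ and $w\perp v$.

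In environment $i$, the variable $Z_i$ is independent of its ancestors, so $\mathbf P\boldsymbol\Sigma^ih_i=0$. It follows that
$$\mathbf P\boldsymbol\Sigma^iw=(\mathbf P\boldsymbol\Sigma^i\mathbf P+\mathbf I-\mathbf P)\,v.$$
With exact inputs, (1) therefore equals $w-v=\beta h_i$. This vector has norm at least one.

**Variables.** Put $e=2n\chi/\eta$. Both projectors are estimated within $e$. Applying Davis–Kahan to $ww^\top$ shows that $\hat w$ is within $Ce$ of $\pm w$.

By (2), the matrix inverted in (1) has an inverse of norm at most $C$, and it is perturbed by at most $Cne$. The vector that the inverse multiplies has norm at most $Cn$, and it is also perturbed by at most $Cne$. So (1) changes by at most $Cn^2e$. Normalizing the rows gives
$$\|\hat{\mathbf H}-\mathbf S\mathbf H\|\le Cn^4\chi/\eta,\qquad\mathbf S_{ii}=\pm1/\|h_i\|.$$
Under the assumed bound on $\chi$, this is at most a small constant times $\epsilon\lambda$. In particular, $\|\hat{\mathbf H}\mathbf G-\mathbf S\|\le\epsilon$.

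**Edges.** Both $\|\mathbf R_X^i\|$ and $\|(\mathbf S\mathbf H)^{-1}\|$ are at most $C$. The matrix in step 3 of Algorithm 2 is therefore within $\lambda/(4L^2)$ of $\mathbf S^{-1}\mathbf R_Z^i\mathbf S^{-1}$. For $j\ne i$, the $j$-th diagonal entry of the latter is at least $\lambda/L^2$ if $j\in\mathrm{pa}(i)$ and is zero otherwise. ∎

## D Sample complexity of estimating the inputs

We fit a model that satisfies Assumption 1 and compute all inputs from it. The distance between two models is $\max_m\mathrm{TV}(p_X^m,\tilde p_X^m)$, where TV denotes total variation. In this appendix, $W$ denotes any quantity of the form $Cn^C$. Assumption 1 gives
$$\|\nabla^s\log p_X^m(x)\|\le W(1+\|x\|^2)\quad(s=1,2,3),\qquad\mathbb E_m\|X\|^8\le W.\tag{7}$$

### D.1 Fitting a model

**Lemma 7.** *Let $\zeta\in(0,1)$. From $N\ge(2n/\zeta)^C\log\frac2\delta$ samples, one can select a model that satisfies Assumption 1 and is within distance $5\zeta$ of the true model with probability at least $1-\delta$.*

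*Proof:* We first construct a finite $\zeta$-net. Let $\rho=(4nL/\zeta)^{1/8}$, so that $Z$ leaves $[-\rho,\rho]^n$ with probability at most $\zeta/4$ in every environment. Suppose that two models share a graph and that their log mechanisms differ by at most $\zeta/(4n)$ on this cube. Their latent laws are then within $\zeta/4+(1-e^{-\zeta/4})\le\zeta/2$ in TV.

Each log mechanism has at most $k+1$ arguments. On the cube, its values and its Lipschitz constant are at most $C\rho^2$. Rounding its values on a grid therefore specifies it to the required accuracy with $(2n/\zeta)^C$ bits.

To discretize $\mathbf G$, let $\mathbf A_t=\mathbf I+t\mathbf E$ with $\|\mathbf E\|\le\frac12$ and $t\in[0,1]$. The density of $\mathbf A_t^{-1}Z$ is $\det(\mathbf A_t)p^m(\mathbf A_tz)$. Its derivative in $t$ has $L^1$ norm at most
$$2\|\mathbf E\|\big(n+\mathbb E_m[\|\nabla\log p^m(Z)\|\,\|Z\|]\big)\le W\|\mathbf E\|.$$
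Changing the entries of $\mathbf G$ by at most $\zeta/W$ thus changes each law of $X$ by at most $\zeta/2$.

There are at most $2^{n^2}$ graphs. Choosing one model from each nonempty cell of this discretization gives a $\zeta$-net $\mathcal F$ with $\log|\mathcal F|\le(2n/\zeta)^C$.

We now apply minimum distance selection [14]. For each environment $m$ and each pair of models in $\mathcal F$, consider the set on which the first density exceeds the second. By Hoeffding's inequality, with probability at least $1-\delta$, all these sets have empirical frequency within $\zeta$ of their probability in environment $m$.

Select the model whose largest discrepancy from these frequencies is smallest. The net point nearest to the truth has discrepancy at most $2\zeta$, and hence so does the selected model. The TV distance between the two is attained on one of the sets considered, so it is at most $4\zeta$. The triangle inequality completes the proof. ∎

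### D.2 From densities to derivatives

**Lemma 8.** *Let two models satisfy Assumption 1 and be within distance $\zeta\le1$. For all environments $m,m'$, the gradient and Hessian of $f=\log(p_X^m/\tilde p_X^m)$ have $L^2(p_X^{m'})$ norm at most $W\zeta^c$.*

*Proof:* Wherever $|f|>\zeta^{1/2}$, we have $|p_X^m-\tilde p_X^m|\ge\frac12\zeta^{1/2}p_X^m$. Thus $\mathbb P_m(|f(X)|>\zeta^{1/2})\le4\zeta^{1/2}$.

Let $s=\zeta^{1/6}$. Let $E$ be the set of $x$ such that $|f(x+sv)|>\zeta^{1/2}$ for some $v\in\{0,\,e_j,\,e_j+e_l:j,l\in[n]\}$. By (7), shifting $X$ by $sv$ changes its law by at most $Ws$ in TV. A union bound gives $\mathbb P_m(E)\le Ws$.

Hölder's inequality and condition 4 of Assumption 1 give
$$\mathbb P_0(E)\le L\,\mathbb P_m(E)^{1/(L+1)},\qquad\mathbb P_{m'}(E)\le L\,\mathbb P_0(E)^{1/(L+1)}.$$
Hence $\mathbb P_{m'}(E)\le W\zeta^c$.

Outside $E$, finite differences with step $s$ and Taylor's theorem bound each first and second partial derivative of $f$ by
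$$4\zeta^{1/2}s^{-2}+Ws(1+\|x\|^2)\le Ws(1+\|x\|^2).$$
On $E$, the bounds (7) and the Cauchy–Schwarz inequality limit the contribution to the squared norm to $W\,\mathbb P_{m'}(E)^{1/2}$. Adding the two contributions proves the lemma. ∎

### D.3 Proof of Lemma 3

Use Lemma 7 to fit a model within distance $\zeta$. Evaluate the definitions of $\mathbf R_X^m$, $\boldsymbol\Sigma^m$, $\mathbf J$, and $\mathbf M$ in the fitted model, using both its densities and its expectations.

Consider the first two moments of $X$, the matrices $\mathbf R_X^m$ and $\mathbf M$, and $\mathbb E_0[\mathbf J\mathbf A\mathbf J]$ for $\|\mathbf A\|\le1$. Each is built from expectations of functions $F$ with $\|F(x)\|\le W(1+\|x\|^4)$. Replacing the true integrand by the fitted one changes such an expectation by at most $W\zeta^c$, by Lemma 8 and Cauchy–Schwarz. Replacing the true law $p$ by the fitted law $\tilde p$ changes it by at most
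$$\int\|F\|\,|p-\tilde p|\le\Big(2\zeta\int\|F\|^2(p+\tilde p)\Big)^{1/2}\le W\zeta^{1/2}.$$
All these quantities are therefore estimated within $W\zeta^c$, uniformly in $\alpha$ and $\mathbf A$.

It remains to choose the weights when the true interventions are hard. If $\alpha$ is uniform on $[-1,1]^n$, then (3) and (5) show that each event $|\mu_j|<1/(2nL)$ has probability at most $1/(2n)$. Some $\alpha$ therefore has $\sigma_{\min}(\mathbf M)\ge1/(2nL^3)$.

Once $W\zeta^c\le1/(8nL^3)$, the estimator can choose an $\alpha$ with $\sigma_{\min}(\hat{\mathbf M})\ge1/(4nL^3)$. This choice is admissible, and both $\mathbf M^{-1}$ and $\hat{\mathbf M}^{-1}$ have norm at most $Cn$. The fitted value of $\mathbf K_X^m$ then has error at most $W\zeta^c$. Taking $\zeta=(\chi/2n)^C$ finishes the proof. ∎

### D.4 Proofs of Theorems 1 and 3

For Theorem 1, take $\eta$ from Lemma 1(i) and $\chi=\eta/(4n)$, and apply Lemmas 3 and 2(i). For Theorem 3, take $\eta$ from Lemma 1(ii) and $\chi=c\epsilon\lambda\eta/n^4$, and apply Lemmas 3 and 2(ii). Since $\lambda\le\frac12$, constant factors can be absorbed into the exponents. ∎

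## E Lower bounds

All constants in this appendix are absolute.

Suppose that two models have Kullback–Leibler (KL) divergence at most $\kappa$ in every environment. By the chain rule, the transcripts of any adaptive procedure with $T$ samples have divergence at most $T\kappa$. By Pinsker's inequality, success probability $2/3$ under both models requires
$$T\ge\frac{2}{9\kappa}.\tag{8}$$

### E.1 Construction for soft interventions

Fix a real $b\ge2$ and integers $\ell\ge2$, $r\ge3$, and $n\ge\ell+r-1$. We construct one model for each $t\in[r]$.

**Graph and mixing.** Name the observed coordinates $\xi_1,\dots,\xi_{\ell-1},y_1,\dots,y_r$. Any remaining coordinates are isolated latent nodes. In model $t$, the *chain* variables $z_1,\dots,z_\ell$ are defined by
$$z_\ell=y_t,\qquad z_i=\xi_i+z_{i+1}/b\quad(i<\ell).\tag{9}$$
Chain node $i$ has parents $i-1$ and $i-2$, when these exist.

The variables $y_j$ with $j\neq t$ are also latent nodes. The *path* $y_1,\dots,y_r$ has an edge between consecutive variables, oriented away from $y_t$. Environment $\ell+j$ targets the head of the edge between $y_j$ and $y_{j+1}$.

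Every node has degree at most four. Up to permutations, $\mathbf G$ is the identity minus $1/b$ times a partial shift. Its determinant is therefore $\pm1$, and its singular values lie in $[\frac12,\frac32]$.

**A band-limited density.** Let $\nu$ be the convolution of the logistic density with the probability density proportional to $(\sin(x/10)/x)^{10}$. It is positive and has a finite eighth moment. From the logistic factor it inherits $|\nu^{(s)}|\le C\nu$ for $s\le3$. From the other factor it inherits a Fourier transform supported in $[-1,1]$.

**Interventional mechanisms.** Let $f_i$ be the density of $z_i$ in (9) when all observed coordinates are independent with density $\nu$. Define
$$q_1=f_1,\qquad q_i(z_i\mid z_{i-1})=\frac{f_i(z_i)\,\nu(z_{i-1}-z_i/b)}{f_{i-1}(z_{i-1})}\quad(2\le i\le\ell),$$
and let $q_i=\nu$ at all other nodes. These are conditional densities by Bayes' rule. Their product telescopes to $\prod_j\nu(x_j)$, which does not depend on $t$.

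**Observational mechanisms.** Let $\omega=2\pi$ and $a=(\omega b)^{-3}$. Define the phases
$$\phi_0=0,\qquad\phi_1=\omega z_1,\qquad\phi_i=\omega(z_i-bz_{i-1})=-\omega b\,\xi_{i-1}\quad(2\le i\le\ell).$$
Assign a function $g_i$ to each node:

- For a chain node, $g_i=\cos\phi_i\cos\phi_{i-1}$.
- For a path node, $g_{\ell+j}=\cos(\omega y_j)\cos(\omega y_{j+1})$.
- For an isolated node, $g_i=\cos(\omega z_i)$.

Each $g_i$ depends only on node $i$ and its parents. Set
$$p_i=q_i\,(1+ag_i).\tag{10}$$

**Lemma 9.** *Each $p_i$ is a conditional density. Every model $t\in[r]$ satisfies Assumption 1 with $k=4$ and an absolute constant $L_0$. It satisfies Assumptions 2 and 3 with $\lambda=c_1b^{-8}$, for an absolute constant $c_1>0$.*

*Proof:* *Normalization.* Each $f_i$ is the convolution of $\nu$ with a probability measure, so its Fourier transform is supported in $[-1,1]$. The same is true of $z_i\mapsto\nu(z_{i-1}-z_i/b)$. The transform of a product is the convolution of the transforms, so $z_i\mapsto q_i$ has transform supported in $[-2,2]$ for every value of the parents.

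As a function of $z_i$, each $g_i$ is a linear combination of $\cos(2\pi z_i)$ and $\sin(2\pi z_i)$. Hence $\int q_ig_i\,dz_i=0$. Since $a<10^{-3}$, the function (10) is positive and integrates to one.

*Regularity.* Convolution gives $|f_i^{(s)}|\le Cf_i$ for $s\le3$. We also have $c\le f_i(0)\le C$, because $\nu$ is bounded and positive and the variables in (9) have bounded first moments under the product law. The derivatives of $ag_i$ up to order three are bounded by the choice of $a$. This proves condition 2. Condition 4 holds because $p_i/q_i\in[\frac12,2]$.

The observed densities are
$$p_X^m(x)=\prod_{j=1}^n\nu(x_j)\prod_{i\in[n]\setminus\{m\}}(1+ag_i).\tag{11}$$
Each observed coordinate enters at most four of the $g_i$, namely $g_1$, $g_2$, and two others. Its conditional density given the other coordinates is therefore at most $2\nu$, so its eighth moment is bounded. By (9) and Minkowski's inequality, the same holds for the latent variables. This proves condition 3.

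*Signal.* We have $d^i=-a\nabla g_i/(1+ag_i)$. By Lemma 4, it suffices to bound the Gram matrix of $\nabla g_i$ under the uniform law on the unit cube.

For a chain node $i\ge2$, the pair $(\phi_i,\phi_{i-1})$ is uniform modulo $2\pi$ under this law. The functions $A=\sin\phi_i\cos\phi_{i-1}$ and $B=\cos\phi_i\sin\phi_{i-1}$ are thus orthogonal, and each has mean square $\frac14$. Moreover,
$$\partial_ig_i=-\omega A,\qquad\partial_{i-1}g_i=\omega(bA-B),\qquad\partial_{i-2}g_i=\omega bB,$$
where the last identity applies for $i\ge3$.

For the pair $\{i,i-1\}$, the coefficient matrix of $(\omega A,\omega B)$ has determinant one and squared Frobenius norm $b^2+2\le2b^2$. The least eigenvalue of the Gram matrix is therefore at least $\omega^2/(8b^2)$. For the pair $\{i,i-2\}$ and for path edges, the two derivatives are orthogonal, with mean squares at least $\omega^2/4$. For roots, the single derivative has mean square $\omega^2/2$.

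Assumptions 2 and 3 thus hold with $\lambda=ca^2\omega^2b^{-2}=c_1b^{-8}$. ∎

### E.2 Proof of Theorem 2

View (11) as a function of $x$. The only quantity in it that depends on $t$ is
$$\phi_1=\omega\Big(\sum_{j<\ell}b^{1-j}\xi_j+b^{1-\ell}y_t\Big),$$
which enters only $g_1$ and $g_2$. In every environment, the likelihood ratio between models $t$ and $t'$ therefore lies in $[\frac12,2]$. Its logarithm is at most $Cab^{1-\ell}|y_t-y_{t'}|$ in absolute value. Bounding the KL divergence by the $\chi^2$ divergence and using the moment bound gives
$$\kappa\le C\,b^{-2\ell-4}.\tag{12}$$

Take $r=3$, $\ell=D-2$, and $b=(c_1/\lambda)^{1/8}$. Model $t=1$ has depth $D$, and model $t=2$ has depth $D-1$. For small enough $\lambda_0$, we have $b\ge2$ and $b^2\ge\lambda^{-1/8}$. By Lemma 9, both models belong to $\mathsf{Soft}(n,\lambda)$. By (8) and (12), distinguishing them requires at least $cb^{2D}\ge c\lambda^{-D/8}$ samples. ∎

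### E.3 Further consequences of the construction

**Reversed order.** The bound (12) does not depend on $r$. Models $t=1$ and $t=r$ order the targets of environments $\ell+1,\dots,\ell+r-1$ in opposite directions. The two orders are hard to distinguish even though the interventions on these nodes are themselves hard.

**Variables.** Suppose that $\hat{\mathbf H}\mathbf G=\mathbf C+\mathbf E$, where $\mathbf C_{ij}=0$ for $j\notin\overline{\mathrm{an}}(i)$ and $\|\mathbf E\|<\frac12\sigma_{\min}(\mathbf C)$. Consider the first $\ell$ rows of $\hat{\mathbf H}$. For $j\ne t$, their column indexed by $y_j$ has norm at most $\|\mathbf E\|$.

The coordinate vector of $y_t$ equals $\mathbf Gu$, where $u$ is supported on the chain and $\|u\|\ge1$. Since $\mathbf C$ is block triangular, its chain block has least singular value at least $\sigma_{\min}(\mathbf C)$. The column indexed by $y_t$ thus has norm at least $\sigma_{\min}(\mathbf C)-\|\mathbf E\|>\|\mathbf E\|$. Such an $\hat{\mathbf H}$ reveals $t$, so the lower bound applies to finding it.

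**Light tails.** Take $b=2$, $r=3$, $n=\ell+2$ large, and $\omega=2\pi\lceil\sqrt\ell\rceil$. Let $\nu$ be the standard Gaussian density, and divide (10) by its integral over $z_i$.

Each $q_i$ is now Gaussian with variance at least $4/5$ and a linear mean of bounded slope. The logarithm of each normalizer is therefore $\mathcal O(e^{-2\omega^2/5})$, together with three derivatives. These terms are negligible in the arguments above, which give $\lambda=c\omega^{-4}\asymp n^{-2}$ and $\kappa\le C4^{-\ell}$. The factors $1+ag_i$ change the Hessian of the Gaussian log density by $\mathcal O(1/\omega)$ in norm, so every environment is strongly log-concave.

**Why the augmentation is needed.** Keep only the chain from Appendix E.1, and take $\mathbf G=\mathbf I$ and $q_i=\nu$ in (10). These interventions are hard, and the proof of Lemma 9 still applies. For $u=(b^{i-\ell})_{i\le\ell}$, we have $u^\top d^i=0$ for $i\ge3$ and $|u^\top d^i|\le Cb^{-\ell}$ for $i\le2$. The matrix $\sum_m\mathbf R_X^m$ is nonsingular by Lemma 1(i), but it has an eigenvalue at most $Cb^{-2\ell}$. The constant $\eta^*$ of [1] can thus be exponentially small in models for which Theorem 3 gives a polynomial bound.

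### E.4 Proof of Theorem 4

Let $v_1=(1,0,0)$, $v_2=(0,1,0)$, and $v_3=(1,1,1)$. For large $\omega$, set $a=\omega^{-3}$ and $g_i(x)=\cos(\omega v_i^\top x)$.

Given an order of the three vectors, let $h_1,h_2,h_3$ be the orthonormal basis obtained by Gram–Schmidt in that order. Put $z_i=h_i^\top x$ and $\beta_{ij}=v_i^\top h_j$, and draw an edge $j\to i$ whenever $j\ne i$ and $\beta_{ij}\ne0$. We use two orders.

- The order $(1,2,3)$ gives the standard basis and the graph $1\to3\leftarrow2$.
- The order $(3,1,2)$ gives $h_3\propto(1,1,1)$, $h_1\propto(2,-1,-1)$, and $h_2\propto(0,1,-1)$. Its graph is a complete DAG.

In both cases $\beta_{ii}^2\ge\frac12$. Let $\gamma$ be the standard Gaussian density, and define
$$q_i=\gamma,\qquad p_i=\frac{\gamma(z_i)(1+ag_i)}{\Xi_i},\qquad\Xi_i=1+a\,e^{-\omega^2\beta_{ii}^2/2}\cos\Big(\omega\sum_{j\ne i}\beta_{ij}z_j\Big).$$
The factor $\Xi_i$ normalizes $p_i$ exactly. Its logarithm is $\mathcal O(e^{-\omega^2/4})$, together with three derivatives. Since $p_i/q_i\in[\frac12,2]$ and $ag_i$ has three bounded derivatives, Assumption 1 holds with an absolute constant.

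For $j\in\overline{\mathrm{pa}}(i)$,
$$d_j^i=\frac{a\omega\beta_{ij}\sin(\omega v_i^\top x)}{1+ag_i}+\mathcal O(e^{-\omega^2/4}).$$
For large $\omega$, the density $p^0$ is at least half the standard Gaussian density, under which $\sin^2(\omega v_i^\top x)$ has mean at least $\frac14$. Assumption 2 therefore holds with $\lambda=c\omega^{-4}$.

In both models,
$$p_X^m(x)=\prod_{j=1}^3\gamma(x_j)\prod_{i\ne m}\frac{1+ag_i(x)}{\Xi_i},$$
and only the factors $\Xi_i$ differ between them. Hence $\kappa\le Ce^{-\omega^2/2}$. Taking $\omega=(c/\lambda)^{1/4}$ in (8) proves the theorem. ∎
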